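# The Intrinsic Dimension of Tokens in Deep Sinkformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-field description of deep Transformers, Gaussian tokens remain Gaussian, and their collapse is measured by the rank of the limiting covariance. We ask what this rank means for tokens that are not Gaussian, and we answer for Sinkhorn (doubly stochastic) self-attention with identity value matrix. Suppose that queries and keys are tied and have rank $k$. For every compactly supported input, the rescaled tokens converge to a graph over the space of keys and, outside a null set, tokens with different keys have different limits. If the input has finite entropy, the limit has information dimension exactly $k$. This is the Gaussian rank, although the graph may be curved and the limiting covariance invertible. The proof rests on an entropy identity, which forces the attention profile of a typical token to become Gaussian. For an arbitrary query-key matrix, we show that the rescaled distribution still converges, to a measure with cyclically monotone support. As a consequence, an input of finite entropy keeps its full dimension if and only if the query-key matrix is symmetric positive definite.

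## 1. Introduction

A Transformer updates a cloud of vectors, the tokens, by adding to each of them a weighted average of the others. When only attention layers are kept and depth is treated as time, the distribution $\mu_t$ of the tokens in $\mathbb R^d$ solves
$$\partial_t\mu+\operatorname{div}(\mu\Gamma_\mu)=0,\qquad \Gamma_\mu(x)=\int Vy\,\kappa_\mu(x,y)\,d\mu(y).\tag{1.1}$$
Here $Q,K,V$ are the query, key and value matrices, $A=K^\top Q$, and $\kappa_\mu$ is a normalized version of $e^{Ax\cdot y}$. Castin, Ablin, Carrillo and Peyré [5] show that (1.1) preserves Gaussians for several normalizations, and they describe clustering through the rank of the limiting covariance. This rank only detects concentration on affine subspaces, the one kind of collapse available to a Gaussian. We ask whether it predicts anything for other inputs.

**Clustering of tokens.** For Softmax attention with $V=I_d$ and $A\succ0$, Geshkovski, Letrouit, Polyanskiy and Rigollet [9] rescale the tokens by $e^{-t}$. They prove that finitely many rescaled tokens converge to the boundary of a polytope or to the origin, and observe numerically that they gather at its vertices. We use the same rescaling. Mean-field clustering on the sphere is studied in [6], and the Gaussian analysis of Softmax attention is continued in [2].

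**Sinkhorn self-attention.** Sander, Ablin, Blondel and Peyré [14] normalize $\kappa_\mu$ in both variables and call the resulting model a Sinkformer. Its link with the heat equation at small regularization is studied in [14, 1], and the decay of the rank of the token matrix across layers in [11]. The long-time behavior of (1.1) for this model is determined in [5] for one-dimensional Gaussians, and explored numerically for two-dimensional ones. We know of no earlier result on the limit for general inputs. With $V=A=I_d$, the rescaled dynamics is attractive and is formally a backward heat equation, so clusters could be expected here as well.

**From rank to dimension.** The Gaussian prediction is easy to compute when $V=I_d$, $A$ is symmetric and $\Sigma_0\succ0$. A linear change of variables makes both $\Sigma_0$ and $A$ diagonal. Each variance then solves the equation $\dot s=(\sqrt{4a^2s^2+1}-1)/a$ of [5, Section 4.4], with $\dot s=0$ if $a=0$, and $e^{-2t}s(t)$ has a positive limit exactly when $a>0$. The rank of the rescaled limit is therefore the number of positive eigenvalues of $A$.

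As a statement about covariances, this fails for other inputs. Take $A=\operatorname{diag}(\beta,0)$ and $\mu_0$ uniform on $\{(u,w):|u|\le1,\ |w-u^2|\le1\}$. For large $\beta$, the limit is close to a measure spread along the parabola $w=u^2$ (Proposition 3.2), so its covariance has rank 2. Its dimension, however, equals 1 for every $\beta>0$ (Theorem 5.1).

We prove the following for Sinkhorn attention with $V=I_d$ and compactly supported input.

i) If $A$ is symmetric positive semidefinite of rank $k$, the rescaled tokens converge to a graph over the keys. Outside a null set, two tokens have the same limit only if they started with the same key. (Section 3)

ii) If moreover the keys have finite entropy, the mean relative entropy of the attention profiles with respect to the standard Gaussian decreases, and the profiles converge to this Gaussian. For $k=d$, this holds for an open set of matrices $V$. (Section 4)

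iii) Under the same assumptions, **the limit has dimension exactly $k$**. This is our main result. (Section 5)

iv) For every $A$, the rescaled distribution converges. For an input of finite entropy, the limit has dimension $d$ if and only if $A$ is symmetric positive definite. (Section 6)

### 1.1. Notations

We write $B(x,r)$ for closed balls and $B_r=B(0,r)$. The density of $\mathcal N(0,\sigma^2I_k)$ is $G_{\sigma^2}$, and $G=G_1$. Measures are identified with their densities. For a probability measure $p$, $\operatorname{Var}p$ is its covariance matrix and $L_p(\theta)=\int e^{\theta\cdot u}dp(u)$. Positive constants $C,c$ may change from line to line.

**Definition 1.1.** A probability measure $\nu$ has *dimension* $s$ if $\log\nu(B(z,r))/\log r\to s$ in $\nu$-probability as $r\to0$.

For compactly supported $\nu$, this implies that the Rényi information dimension is $s$. Upper bounds will come from the following *covering principle*. If all but $o(1)$ of the mass is covered by $O(r^{-s})$ balls of radius $r/2$, then $\nu\{z:\nu(B(z,r))\le r^{s+\delta}\}\to0$ for every $\delta>0$. Indeed, a covering ball that contains such a point $z$ has mass at most $r^{s+\delta}$.

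## 2. The Sinkformer PDE

### 2.1. Lagrangian Formulation

For compactly supported $\mu$, the Sinkhorn kernel is the unique function $\kappa_\mu(x,y)=e^{Ax\cdot y+f(x)+g(y)}$ such that
$$\int\kappa_\mu(x,y)\,d\mu(y)=\int\kappa_\mu(y,x)\,d\mu(y)=1\quad\text{for all }x.$$
The potentials $f,g$ are unique up to opposite additive constants [13]. The regularization parameter has been absorbed in $A$ and in the time scale.

Let $\mu_0$ be supported in $B_{R_0}$. By [5, Theorem 3.1], Equation (1.1) has a unique global solution. It is the image of $\mu_0$ under the flow of $\Gamma_{\mu_t}$, and it is supported in the ball of radius $R_0e^{t\|V\|}$.

We regard $(\Omega,\mathbb P)=(\operatorname{supp}\mu_0,\mu_0)$ as a probability space of tokens, and write $x_t(\omega)$ for the position of $\omega$ at time $t$. Set
$$\kappa_t(\omega,\omega')=\kappa_{\mu_t}(x_t(\omega),x_t(\omega')),\qquad P_tF(\omega)=\int \kappa_t(\omega,\omega')F(\omega')\,d\mathbb P(\omega'),\qquad \pi_t=\kappa_t\,\mathbb P\otimes\mathbb P .$$
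A *coupling* is a measure on $\Omega^2$ whose two marginals are $\mathbb P$, such as $\pi_t$. Under a coupling, $F$ and $F'$ stand for $F(\omega)$ and $F(\omega')$. We have $\dot x_t=VP_tx_t$.

Except in Section 4, we take $V=I_d$. The rescaled tokens $z_t=e^{-t}x_t$, whose law we call $\nu_t$, then take values in $B_{R_0}$ and solve
$$\dot F_t=(P_t-I)F_t .\tag{2.1}$$
Every solution of (2.1) satisfies
$$\frac{d}{dt}\|F_t\|_2^2=-\int|F_t'-F_t|^2\,d\pi_t.\tag{2.2}$$
The propagator of (2.1) is
$$\Pi_{t,s}=e^{s-t}\sum_{n\ge0}\int_{s<s_1<\dots<s_n<t}P_{s_n}\cdots P_{s_1}\,ds_1\cdots ds_n .$$
It is an average of doubly stochastic operators. Hence there is a coupling $\gamma$ such that $\Pi_{t,s}F=\mathbb E_\gamma[F'\mid\omega]$.

### 2.2. Tied Queries and Keys

In Sections 3 to 5, $A$ is symmetric positive semidefinite of rank $k\ge1$. We write $A=Q^\top Q$ with $Q\in\mathbb R^{k\times d}$, which corresponds to $K=Q$. The *keys* are $X_t=Qx_t$, and $\rho_t$ is their law.

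Fix a time and drop it from the notation. The kernel is symmetric and only depends on the keys $x,y\in\mathbb R^k$ of the two tokens. It can be written
$$\kappa(x,y)=\frac{G(x-y)}{h(x)h(y)},\qquad h=G*\lambda,\qquad \lambda=\rho/h .$$
The *attention profile* $p^x$ of a point $x\in\mathbb R^k$ is the law of $y-x$ under $\kappa(x,y)\,d\rho(y)$. Expanding the square in $G$ gives
$$L_{p^x}(\theta)=e^{|\theta|^2/2}\,\frac{h(x+\theta)}{h(x)},\qquad \kappa(x+\theta,y)=\frac{e^{\theta\cdot(y-x)}}{L_{p^x}(\theta)}\,\kappa(x,y).\tag{2.3}$$
Thus the mean of $p^x$ is $b(x):=\nabla\log h(x)$, and the Jacobian of $x\mapsto x+b(x)$ is $\operatorname{Var}p^x\succeq0$. Let $\Lambda(x)=\int e^{|u|^2/4}dp^x(u)$. Then $L_{p^x}(\theta)\le\Lambda(x)e^{|\theta|^2}$, so
$$\kappa(x+\theta,y)\ge \Lambda(x)^{-1}e^{-|\theta||y-x|-|\theta|^2}\,\kappa(x,y).\tag{2.4}$$

The support of $\rho_t$ grows exponentially, so we need estimates that hold uniformly in $\rho$. They are proved in Appendix A.

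**Lemma 2.1.** *The following hold, with constants that do not depend on $\rho$.*

*(i) For all $\theta$, $\int e^{\theta\cdot(X'-X)}d\pi\le e^{|\theta|^2/2}$. In particular, $\int|X'-X|^2d\pi\le k$ and $\mathbb E\Lambda(X)\le2^{k/2}$.*

*(ii) For $F\ge0$ and a cube $S$ of side at most 1, $\mathbb E[F1_{X\in S}/h(X)]\le C\|F1_{X\in S}\|_2$.*

*(iii) If $\psi$ is $\ell$-Lipschitz with $\ell\le1$, then $P$ has norm at most $1+C\ell$ on $L^q(e^{\psi(X)}\mathbb P)$ for every $q\ge2$.*

*(iv) For every $r>0$, $\mathbb E[1/p^X(B_r)]\le C_r$.*

Bounds on the displacement and the drift of entropic self-transport, closely related to (i), appear in [8, Proposition 5.2].

Along the dynamics, we write $p_t=p_t^{X_t}$ for the profile of a token and $\bar b_t=b_t(X_t)=(P_t-I)X_t$ for its mean. By (i) and Jensen's inequality,
$$\|\bar b_t\|_2\le\sqrt k,\qquad \mathbb E\,e^{|\bar b_t|^2/4}\le2^{k/2}.\tag{2.5}$$

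## 3. Convergence Without Clustering

Our first result makes no regularity assumption on the input.

**Theorem 3.1.** *Let $V=I_d$, $A=Q^\top Q$, and let $\mu_0$ be compactly supported. Then $z_t$ converges in $L^2(\mathbb P)$ to a limit $z_\infty$. For all $\omega,\omega'$ in a set of full measure,*
$$z_\infty(\omega)=z_\infty(\omega')\iff Qz_\infty(\omega)=Qz_\infty(\omega')\iff Qx_0(\omega)=Qx_0(\omega').$$
*The law $\nu_\infty$ of $z_\infty$ is carried by the graph of a Borel map from $(\ker A)^\perp$ to $\ker A$.*

In particular, for $A\succ0$, any $n$ distinct tokens have $n$ distinct limits. Convergence of the tokens themselves does not follow from symmetry of the interaction alone, as the counterexample in [10, Theorem 1.2] shows.

*Proof.* **Step 1: convergence of the keys.** Let $Z_t=Qz_t=e^{-t}X_t$. Since $\dot Z_t=e^{-t}\bar b_t$, Equation (2.5) gives a limit $Z_\infty$ with
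$$\|Z_t-Z_s\|_2\le\sqrt k\,e^{-s}\qquad(s\le t\le\infty).\tag{3.1}$$
We set $\xi_t=X_t-e^tZ_\infty$, so that $\|\xi_t\|_2\le\sqrt k$.

**Step 2: convergence of the tokens.** Let $\gamma$ be the coupling associated with $\Pi_{t,s}$. By (2.2), Lemma 2.1(i) and (3.1),
$$\int|Z_s'-Z_s|^2d\gamma=\|Z_s\|_2^2-\|Z_t\|_2^2+\|Z_s-Z_t\|_2^2\le2ke^{-2s}.$$
Hence $\int|X_s'-X_s|^2d\gamma\le2k$.

Suppose that $\Lambda(X_s)\le M$ and $|X_s'-X_s|\le M$. The first bound gives $p_s(B_r)\ge1/2$ for $r=2\sqrt{\log 2M}$. By (2.4), the minimum of the two densities $\kappa_s(\omega,\cdot)$ and $\kappa_s(\omega',\cdot)$ then has integral at least some $c_M>0$. Put
$$e_s(\omega)=\int|z_s(\omega'')-z_s(\omega)|^2\kappa_s(\omega,\omega'')\,d\mathbb P(\omega'').$$
Integrating the triangle inequality against this minimum gives $c_M|z_s'-z_s|^2\le2(e_s+e_s')$. We bound the mass of the remaining pairs by Markov's inequality and obtain, for all $t\ge s$,
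$$\|z_t-z_s\|_2^2\le\int|z_s'-z_s|^2d\gamma\le\frac{4\,\mathbb Ee_s}{c_M}+4R_0^2\Big(\frac{2^{k/2}}M+\frac{2k}{M^2}\Big).$$
By (2.2), $\int_0^\infty\mathbb Ee_s\,ds<\infty$. Choosing first $M$ and then $s$ shows that $(z_t)$ is Cauchy.

**Step 3: the limiting key determines the initial key.** The keys solve $\dot X_t=X_t+b_t(X_t)$. For two tokens, the difference $\Delta_t=X_t'-X_t$ therefore satisfies
$$\frac12\frac d{dt}|\Delta_t|^2=\int_0^1\Delta_t\cdot\operatorname{Var}\big(p_t^{X_t+\tau\Delta_t}\big)\Delta_t\,d\tau\ge0.\tag{3.2}$$
The same monotonicity is used for Softmax attention in [9].

Let now $\gamma$ be the coupling under which $\omega$ and $\omega'$ have the same value of $Z_\infty$ and are independent given this value. Then $\Delta_t=\xi_t'-\xi_t$, so $\int|\Delta_t|^2d\gamma\le4k$ for all $t$.

Assume that $\gamma(|\Delta_0|\ge r)=2\delta>0$ for some $r>0$. By (3.2), Lemma 2.1(i) and (iv), and Markov's inequality, there is an $M$ such that, for each $t$, the following event has $\gamma$-measure at least $\delta$:
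$$r\le|\Delta_t|\le M,\qquad \Lambda(x)\le M\ \text{ and }\ p_t^x(B_{r/4})\ge1/M\quad\text{for }x\in\{X_t,X_t'\}.$$
On this event, (2.4) shows that every point of the segment $[X_t,X_t']$ gives attention at least $c=c(M,r)>0$ to each of the balls $B(X_t,r/4)$ and $B(X_t',r/4)$. The values of $y\mapsto\Delta_t\cdot y$ on these two balls are at least $r^2/2$ apart, so the right-hand side of (3.2) is at least $c^2r^4/4$. Then $\int|\Delta_t|^2d\gamma$ grows at least linearly, a contradiction.

Hence $\Delta_0=0$ $\gamma$-almost surely, which means that $X_0$ is almost surely a Borel function of $Z_\infty=Qz_\infty$. On the other hand, $x_t-x_0=\int_0^tP_sx_s\,ds$ is a function of $X_0$, so $z_\infty$ is almost surely a Borel function of $X_0$. These two facts give the equivalences and the graph. ∎

The graph can be identified when attention is sharp: it approaches the regression of the token on its key.

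**Proposition 3.2.** *Replace $A$ by $\beta A$. As $\beta\to\infty$, the limit $z_\infty$ tends in $L^2(\mathbb P)$ to $\bar x=\mathbb E[x_0\mid Qx_0]$.*

*Proof.* The function $\kappa_t(\omega,\cdot)$ only depends on $Qx_0$. Hence $P_t(x_0-\bar x)=0$ and $z_t=e^{-t}(x_0-\bar x)+\Pi_{t,0}\bar x$.

Keep the notation $Z_t=Qz_t$. The keys are now $\sqrt\beta\,Qx_t$, so (3.1) and Lemma 2.1(i) bound both $\|Z_t-Z_\infty\|_2$ and $\|Z_t'-Z_t\|_{L^2(\pi_t)}$ by $\sqrt{k/\beta}\,e^{-t}$. If $g$ is $\ell$-Lipschitz and $H=g(Z_\infty)$, it follows that $\|(P_t-I)H\|_2\le3\ell\sqrt{k/\beta}\,e^{-t}$. The operators $\Pi_{t,s}$ are contractions, and $\Pi_{t,0}H-H=\int_0^t\Pi_{t,s}(P_s-I)H\,ds$. Therefore
$$\|z_\infty-\bar x\|_2\le2\|\bar x-g(Qx_0)\|_2+5\ell\sqrt{k/\beta}.$$
We conclude by density of Lipschitz functions in $L^2$. ∎

## 4. An Entropy Identity for Attention Profiles

An injective map can still lower the dimension of a measure. To exclude this, we use the functional
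$$\mathcal H(t)=\mathbb E\,\mathrm{KL}(p_t\,\|\,G).$$
In this section, $V$ is any matrix such that $QV=UQ$ for some $U\in\mathbb R^{k\times k}$ with $U+U^\top\succ0$. This includes $V=I_d$ and, when $k=d$, every $V$ with $AV+V^\top A\succ0$. The keys solve $\dot X_t=UP_tX_t$. We measure the size of the field $b_t$ around a token by
$$\eta_t=\sup_{\theta\in\mathbb R^k}\frac{|b_t(X_t+\theta)|}{1+|\theta|^2}.$$

**Theorem 4.1.** *Let $\mu_0$ be compactly supported, and assume that $\rho_0$ has a density with $\int\rho_0\log\rho_0<\infty$. Then $\mathcal H$ is finite and*
$$\frac{d\mathcal H}{dt}=-\mathbb E\big[\bar b_t\cdot U\bar b_t\big].\tag{4.1}$$
*Moreover, $\mathbb E\,W_2(p_t,G)^2\to0$ and $\mathbb E\eta_t\to0$ as $t\to\infty$, where $W_2$ is the Wasserstein distance.*

The distribution of the tokens retains a memory of the input, as Proposition 3.2 shows. By contrast, the limiting attention profile is the same for all inputs of finite entropy.

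*Proof.* **Step 1: differentiating the kernel.** The function $f_t=-\log h_t(X_t)$ is the unique solution in $C(\Omega)$ of
$$f+\log\int G(X_t-X_t')\,e^{f'}d\mathbb P(\omega')=0 .$$
The derivative of the left-hand side in $f$ is $I+P_t$. The operator $P_t$ is compact on $C(\Omega)$. It is also positive semidefinite on $L^2$, because $G$ has a positive Fourier transform. So $I+P_t$ is invertible on $C(\Omega)$, and the implicit function theorem shows that $t\mapsto f_t$ is $C^1$ (see [4] for general results of this type). We find
$$\dot\kappa=\kappa\,(\dot f+\dot f'-j),\qquad (I+P)\dot f=\int j\,\kappa\,d\mathbb P(\omega'),\qquad j=(X'-X)\cdot U\big((PX)'-PX\big).\tag{4.2}$$

**Step 2: the identity.** The profile $p^x$ has density $G(u)\rho(x+u)/(h(x)h(x+u))$. Since $\pi_t$ is a coupling,
$$\mathcal H(t)=\mathbb E\log\rho_t(X_t)+2\,\mathbb Ef_t .$$
Liouville's formula gives
$$\frac d{dt}\log\rho_t(X_t)=-\operatorname{Tr}(U\operatorname{Var}p_t),\tag{4.3}$$
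so $\mathcal H$ is finite. The operator $P$ is self-adjoint and commutes with $U$. The expectation of (4.3) is thus $-\langle X,U(I-P^2)X\rangle$. Integrating the second equation in (4.2) gives
$$2\,\mathbb E\dot f=\int j\,d\pi=2\langle X,U(P-P^2)X\rangle .$$
The two terms add up to $-\langle X,U(I-P)^2X\rangle$, which is (4.1).

**Step 3: the drift vanishes.** Since $\mathcal H\ge0$, we have $\int_0^\infty\|\bar b_t\|_2^2\,dt<\infty$. By Lemma 2.1(i) and (2.5), the function $j=(X'-X)\cdot U(X'-X+\bar b'-\bar b)$ is bounded in $L^2(\pi_t)$, uniformly in $t$. So is $\dot f$, by (4.2) and $P\succeq0$. Moreover,
$$\frac{d\bar b}{dt}=UP\bar b+\int(X'-X)\,\dot\kappa\,d\mathbb P(\omega').$$
Hölder's inequality with exponents $4,4,2$ now shows that $t\mapsto\|\bar b_t\|_2^2$ is Lipschitz. Being integrable, it tends to 0.

**Step 4: identifying the profile.** Let $\mathcal K_M$ be the weakly compact set of probability measures $p$ with $\int e^{|u|^2/4}dp\le M$ and $\mathrm{KL}(p\|G)\le M$. By Lemma 2.1(i) and (4.1), $\mathbb P(p_t\notin\mathcal K_M)\le C/M$ for all $t$. Define
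$$b_p(\theta)=\nabla\log L_p(\theta)-\theta,\qquad \mathcal D(p)=\int\min(1,|b_p|^2)\,dp .$$
Weak convergence in $\mathcal K_M$ implies locally uniform convergence of $b_p$, so $\mathcal D$ is continuous on $\mathcal K_M$. If $p\in\mathcal K_M$ and $\mathcal D(p)=0$, the analytic function $b_p$ vanishes on a set of positive Lebesgue measure, because $p$ has a density. Then $b_p\equiv0$ and $p=G$.

By (2.3), $b_{p_t}(\theta)=b_t(X_t+\theta)$. Therefore
$$\mathbb E\,\mathcal D(p_t)\le\int|\bar b_t'|^2d\pi_t=\|\bar b_t\|_2^2\to0 .$$
By compactness, $p_t\to G$ weakly, in probability.

Finally, write $\Lambda=\Lambda(X_t)$. The convex function $\log L_{p_t}$ vanishes at 0 and is at most $\log\Lambda+|\theta|^2$, so its absolute value obeys the same bound. This gives $|b_{p_t}(\theta)|\le C(1+\log\Lambda+|\theta|)$. It follows that $\eta_t$ and $W_2(p_t,G)^2$ are continuous functions of $p_t$ on each $\mathcal K_M$, and so tend to 0 in probability. Both are at most $C(1+\log\Lambda)$, which is uniformly integrable. ∎

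**Corollary 4.2.** *Under the assumptions of Theorem 4.1, $Z_t=e^{-tU}X_t$ converges in $L^2$, and the law of its limit $Z_\infty$ has dimension $k$.*

*Proof.* We have $\dot Z_t=e^{-tU}U\bar b_t$. Hence, for some $c>0$ and with $r=e^{-ct}$, we have $\|Z_t-Z_\infty\|_2\le Cr$. The density $\sigma_t$ of $Z_t$ satisfies $\sigma_t(Z_t)=e^{t\operatorname{Tr}U}\rho_t(X_t)$. By Theorem 4.1, $\operatorname{Var}p_t\to I_k$ in $L^1$, so (4.3) gives $t^{-1}\log\sigma_t(Z_t)\to0$ in probability.

Fix $\delta>0$. The event $E=\{\sigma_t(Z_t)\le r^{-\delta},\ |Z_t-Z_\infty|\le tr\}$ has probability tending to 1. For $t\ge1$ and every ball $B$ of radius $2r$,
$$\mathbb P(E\cap\{Z_\infty\in B\})\le Ct^kr^{k-\delta}.$$
Consider the points $z$ with $\mathbb P(Z_\infty\in B(z,r))\ge r^{k-2\delta}$. Taking a maximal disjoint family of balls $B(z,r)$ centered at such points, we cover them all by at most $r^{2\delta-k}$ balls of radius $2r$. Their total mass is thus at most $\mathbb P(E^c)+Ct^kr^\delta$, which tends to 0. This is the lower bound. The upper bound holds for every probability measure on $\mathbb R^k$, by the covering principle. ∎

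## 5. The Dimension of the Limit

We return to $V=I_d$.

**Theorem 5.1.** *Let $V=I_d$ and let $A=Q^\top Q$ have rank $k$. Let $\mu_0$ be compactly supported, and assume that the law $\rho_0$ of the keys has a density with $\int\rho_0\log\rho_0<\infty$. Then $\nu_\infty$ has dimension $k$.*

The assumption on $\rho_0$ holds whenever $\mu_0$ has finite entropy, for instance a bounded density. The lower bound is Corollary 4.2, since $Q$ is Lipschitz. The upper bound does not follow from Theorem 3.1, because a measure on the graph of a Borel map can have dimension $d$. We show that tokens whose keys are at distance of order 1 are themselves at distance $e^{o(t)}$.

Fix $q\ge4$ and a reference token $o\in\Omega$. Define
$$\chi_t=e^{-|X_t-X_t(o)|},\qquad [F]_t=\inf_{a\in\mathbb R^d}\|F-a\|_{L^q(\chi_t\mathbb P)},$$
$$N_t(o)=[x_t]_t,\qquad M_t(o)=\frac{\mathbb E\chi_t}{\rho_t(B(X_t(o),1))}.$$
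By (3.2), $\chi_t$ is nonincreasing in $t$. The operator $P_t$ fixes constants and, by Lemma 2.1(iii), has norm at most $C_0=C_0(k)$ on $L^q(\chi_t\mathbb P)$. Grönwall's inequality gives
$$N_t\le e^{C_0(t-s)}N_s\qquad(s\le t).\tag{5.1}$$
This bound improves considerably while the profile of $o$ is nearly Gaussian. The next lemma is proved in Appendix B.

**Lemma 5.2.** *There is a constant $C_q\ge1$, depending only on $q$ and $k$, with the following property. For all $T,M\ge1$ there is $\eta_*>0$ such that, for all $t$ and $o$,*
$$M_t(o)\le M\ \text{ and }\ \eta_t(o)+\int_t^{t+T}\eta_s(o)\,ds\le\eta_*\quad\Longrightarrow\quad N_{t+T}(o)\le C_qT\,N_t(o).$$

*Proof of Theorem 5.1.* **Step 1: subexponential growth.** Partition $\mathbb R^k$ into a grid of cubes of diameter 1. Then
$$\int M_t\,d\mathbb P\le\sum_{S,S'}e^{-\operatorname{dist}(S,S')}\rho_t(S')\le C.$$
Together with Theorem 4.1, this shows that the hypotheses of Lemma 5.2 fail at time $nT$ with probability at most $C/M+o(1)$ as $n\to\infty$. We use the lemma on the intervals $[nT,(n+1)T]$ where they hold, and (5.1) on the others. Since $N_0\le R_0$,
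$$\limsup_{t\to\infty}\frac1t\int\log^+N_t\,d\mathbb P\le\frac{\log(C_qT)}T+\frac{CC_0}M .$$
As $T$ and $M$ are arbitrary, $t^{-1}\log^+N_t\to0$ in $L^1$. Consequently, the set
$$E_t=\{o:\ N_t(o)^q\le e^t,\ |\xi_t(o)|\le t\}$$
has probability tending to 1.

**Step 2: from time $t$ to infinite time.** We use exponential weights, in the manner of Davies [7]. Fix $t\ge1$ and $o\in E_t$, and let $a\in B_{R_0}$ achieve the infimum in $[z_t]_t=e^{-t}N_t(o)$. For $s\ge t$, put
$$F_s=|z_s-a|^{q/2},\qquad w_s=\exp\big(-|e^tZ_s-X_t(o)|\big),\qquad J_s=\mathbb E[F_s^2w_s].$$
Then $J_t\le e^{(1-q)t}$. By convexity, $\dot F_s\le(P_s-I)F_s$. Moreover, $\log w_s$ is an $e^{t-s}$-Lipschitz function of $X_s$, and $\dot w_s\le e^{t-s}|\bar b_s|w_s$. We apply Lemma 2.1(iii) in $L^2(w_s\mathbb P)$ and split according to whether $|\bar b_s|\le s$. This gives
$$\dot J_s\le e^{t-s}\Big((C+s)J_s+(2R_0)^q\,\mathbb E\big[|\bar b_s|1_{|\bar b_s|>s}\big]\Big).$$
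By (2.5), the last expectation is at most $Ce^{-s^2/8}$. Since $\int_t^\infty e^{t-s}(C+s)\,ds=t+C+1$, Grönwall's inequality and Theorem 3.1 yield
$$\mathbb E\Big[|z_\infty-a|^q\,e^{-|e^tZ_\infty-X_t(o)|}\Big]\le Ce^t\big(J_t+e^{-t^2/8}\big)\le Ce^{(2-q)t},\tag{5.2}$$
where $C$ depends only on $q$, $k$ and $R_0$.

**Step 3: covering.** Partition $\mathbb R^k$ into cubes of side $e^{-t}$, and keep those that contain $Z_\infty(o)$ for some $o\in E_t$. There are $O(e^{kt})$ of them, and they carry all but $o(1)$ of the law of $Z_\infty$. For each such cube $S$, choose one such $o$ and let $a_S$ be the corresponding constant in (5.2). On $\{Z_\infty\in S\}$, the weight in (5.2) is at least $e^{-t-\sqrt k}$. Therefore
$$\mathbb E\big[|z_\infty-a_S|^q1_{Z_\infty\in S}\big]\le Ce^{(3-q)t}.$$
Take $q>k+4$ and set $\alpha=1-(k+4)/q$. By Markov's inequality, the probability that $Z_\infty$ lies in one of these cubes $S$ while $|z_\infty-a_S|>e^{-\alpha t}$ is $O(e^{-t})$. So $O(e^{kt})$ balls of radius $e^{-\alpha t}$ cover all but $o(1)$ of $\nu_\infty$. The covering principle gives the upper bound $k/\alpha$, and we let $q\to\infty$. ∎

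## 6. General Query-Key Matrices

We now drop all assumptions on $A$. Let $n_-$ be the number of negative eigenvalues of $A+A^\top$.

**Theorem 6.1.** *Let $V=I_d$, $A\in\mathbb R^{d\times d}$, and let $\mu_0$ be compactly supported. Then $\nu_t$ converges weakly to a measure $\nu_\infty$, and*
$$\sum_{i=1}^nAy_i\cdot(y_{i+1}-y_i)\le0\qquad\text{for all }y_1,\dots,y_n\in\operatorname{supp}\nu_\infty,\quad y_{n+1}=y_1.\tag{6.1}$$
*The support of $\nu_\infty$ lies in a Lipschitz graph of dimension $d-n_-$. If $A$ is not symmetric positive semidefinite, the upper box dimension of this support is at most a constant $d_A<d$ that depends only on $A$.*

The proof combines three known ideas: convex Lyapunov functions [10], the cyclical invariance of entropic couplings [3], and the Lipschitz structure of monotone sets [12].

*Proof.* **Step 1: convergence.** For smooth convex $\varphi$,
$$\frac d{dt}\int\varphi\,d\nu_t=\int\nabla\varphi(z_t)\cdot(z_t'-z_t)\,d\pi_t\le\int\big(\varphi(z_t')-\varphi(z_t)\big)d\pi_t=0 .$$
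Every smooth function on $B_{R_0}$ is a difference of smooth convex functions, so $\nu_t$ converges. By (2.2), there are times $t_j\to\infty$ at which $\int|z'-z|^2d\pi_{t_j}\to0$. Along these times, the law of $(z,z')$ under $\pi_{t_j}$ tends to the image of $\nu_\infty$ on the diagonal.

**Step 2: cyclical monotonicity.** Suppose that (6.1) fails. There are then $\delta>0$ and open sets $O_i\ni y_i$ such that $\sum_iAu_i\cdot(v_{i+1}-v_i)\ge\delta$ whenever $u_i,v_i\in O_i$. The potentials cancel around a cycle, so
$$\prod_i\kappa_{\mu_t}(e^tu_i,e^tv_i)\le e^{-\delta e^{2t}}\prod_i\kappa_{\mu_t}(e^tu_i,e^tv_{i+1}).$$
Integrating against $\nu_t^{\otimes2n}$ gives $\prod_i\pi_t(z_t\in O_i,\,z_t'\in O_i)\le e^{-\delta e^{2t}}$. Along $t_j$, the left-hand side has lower limit at least $\prod_i\nu_\infty(O_i)>0$, a contradiction.

**Step 3: dimension.** For $n=2$, (6.1) reads $A(y_1-y_2)\cdot(y_1-y_2)\ge0$. Choose linear coordinates $y=(y^+,y^0,y^-)$ in which $Ay\cdot y=|y^+|^2-|y^-|^2$. On the support, $y^-$ is then a 1-Lipschitz function of $y^+$, which gives the Lipschitz graph.

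If $A$ is not symmetric positive semidefinite, some cycle in $\mathbb R^d$ has a positive sum in (6.1). When $A$ is symmetric, two points suffice. Otherwise $\oint Ay\cdot dy>0$ along a suitably oriented circle, and we take a fine inscribed polygon. Positivity of the sum is preserved by translations, dilations and small perturbations. Hence there is an integer $L=L(A)$ such that, whenever a cube parallel to the axes is cut into $L^d$ equal subcubes, one of them misses the support. By iteration, the support is covered by $O((L^d-1)^n)$ cubes of side $L^{-n}$. We take $d_A=\log(L^d-1)/\log L$. ∎

**Corollary 6.2.** *Let $V=I_d$, and let $\mu_0$ be compactly supported with finite entropy. Then $\nu_\infty$ has dimension $d$ if and only if $A$ is symmetric positive definite.*

*Proof.* Apply Theorem 5.1 if $A\ne0$ is symmetric positive semidefinite, and Theorem 6.1 if $A$ is not symmetric positive semidefinite. If $A=0$, all rescaled tokens converge to the mean of $\mu_0$. ∎

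## 7. Conclusion

For Sinkhorn attention with tied queries and keys and $V=I_d$, the rank found on Gaussians is the dimension of the limit for every compactly supported input of finite entropy. The tokens collapse onto a graph over their keys, while distinct keys stay distinct and the attention profiles become Gaussian.

Two questions remain open. First, our local dimensions converge in probability, and we do not know whether $\nu_\infty$ is $k$-rectifiable. Second, for indefinite symmetric $A$, the Gaussian computation suggests that the dimension equals the number of positive eigenvalues. Theorem 6.1 gives the matching upper bound when $A$ is invertible, but our lower bound uses the positivity of $P_t$ and does not extend to this case.

## Appendix A. Proof of Lemma 2.1

(i) By (2.3), the integral equals
$$e^{|\theta|^2/2}\iint G(x-y+\theta)\,d\lambda(x)\,d\lambda(y).$$
As a function of $\theta$, the double integral is the inverse Fourier transform of $\hat G|\hat\lambda|^2\ge0$. It is therefore maximal at $\theta=0$, where it equals 1. The second-moment bound follows by expanding at $\theta=0$. The bound on $\Lambda$ follows by averaging over $\theta\sim\mathcal N(0,I_k/2)$.

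(ii) We have $G(x-y)\ge c$ on $S\times S$, so
$$c\,\big(\mathbb E[F1_{X\in S}/h(X)]\big)^2\le\int F1_{X\in S}\,F'1_{X'\in S}\,d\pi\le\|F1_{X\in S}\|_2^2 .$$

(iii) Let $(S_i)_{i\in\mathbb Z^k}$ be the unit grid. By (ii), for $F,H\ge0$,
$$\int FH'e^{|X-X'|}d\pi\le\sum_{i,j}a_{i-j}\|F1_{X\in S_i}\|_2\|H1_{X\in S_j}\|_2\le C\|F\|_2\|H\|_2,$$
where $a$ is a summable sequence depending only on $k$. The kernel of $e^{\psi/2}Pe^{-\psi/2}-P$ is bounded in absolute value by $\ell\,\kappa\,e^{|X-X'|}$. Since $P$ is a contraction on $L^2(\mathbb P)$, this proves the case $q=2$. The general case follows from Jensen's inequality $|PF|^q\le(P|F|^{q/2})^2$.

(iv) Use a grid $(S_i)$ of side $\min(1,r/\sqrt k)$. For $x\in S_i$, we have $p^x(B_r)\ge c\lambda(S_i)/h(x)$. Since $\rho=h\lambda$,
$$\mathbb E[1/p^X(B_r)]\le C\sum_i\sup_{S_i}h^2 .$$
Now $\sup_{S_i}h\le\sum_ja_{i-j}\lambda(S_j)$ for a summable sequence $a$ depending only on $r$ and $k$, and $\sum_j\lambda(S_j)^2\le C$ by (ii). Young's inequality concludes. ∎

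## Appendix B. Proof of Lemma 5.2

Fix $T$ and $M$. The case $N_t=0$ is covered by (5.1). Consider a sequence $(t_j,o_j)$ such that $N_{t_j}(o_j)>0$, $M_{t_j}(o_j)\le M$ and
$$\eta_{t_j}(o_j)+\int_{t_j}^{t_j+T}\eta_s(o_j)\,ds\to0 .$$
It suffices to show that $\limsup N_{t_j+T}/N_{t_j}\le C_qT$ along a subsequence. The lemma then follows by contradiction, with constant $2C_q$.

We shift time so that $t_j=0$ and mostly omit $j$; all limits are taken as $j\to\infty$. After extraction, $\eta_s(o)\to0$ for $s=0$ and for almost every $s\in[0,T]$. We call these times *regular*. Put
$$Y_s=X_s-X_s(o),\qquad \alpha_s=h_s(X_s(o))^2,\qquad m=\mathbb P/\alpha_0 .$$
From now on $[\cdot]_s$ is computed with $m$ in place of $\mathbb P$, which does not change $N_T/N_0$.

**Step 1: the flow.** We have $Y_s=\Theta_s(Y_0)$, where $\Theta$ is the flow of the monotone field
$$v_s(y)=y+b_s(X_s(o)+y)-b_s(X_s(o)).$$
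It satisfies $v_s(0)=0$ and $|v_s(y)-y|\le\eta_s(o)(2+|y|^2)$. Hence $\Theta_s(y)\to e^sy$ locally uniformly, and $|\Theta_s(y)|$ is nondecreasing in $s$. For $|y|\ge R$, monotonicity along the ray through $y$ gives $v_s(y)\cdot y/|y|\ge R-\eta_s(o)(2+R^2)$. Therefore, for each fixed $R$,
$$\chi_T\le e^{-R(T-s)+o(1)}\chi_s\qquad\text{on }\{|Y_0|\ge R\}.\tag{B.1}$$

**Step 2: the kernels.** Let $s$ be regular. Since $b_s=\nabla\log h_s$, we have $h_s(X_s(o)+\cdot)^2/\alpha_s\to1$ locally uniformly. By (2.3), $p_s(o)\to G$ weakly. The formula for $\kappa$ then shows that $(Y_s)_\#\mathbb P/\alpha_s$ converges vaguely to Lebesgue measure.

In particular $(Y_0)_\#m\to dy$, so $\int\chi_0\,dm\le M\,m(|Y_0|\le1)$ stays bounded. By Step 1, $(Y_s)_\#m\to e^{-ks}dy$, which forces $\alpha_s/\alpha_0\to e^{-ks}$. The kernel of $P_s$ with respect to $m$, seen as a function of $(y,y')=(Y_0,Y_0')$, thus converges locally uniformly to $G_{e^{-2s}}(y-y')$.

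Write $F_j\rightharpoonup F$ if $(Y_0)_\#(F_jm)\to F\,dy$ vaguely. We claim that if $s$ is regular, $F_j\rightharpoonup F$, and $F_j$ is bounded in $L^q(\chi_sm)$, then
$$P_sF_j\to G_{e^{-2s}}*F\quad\text{locally uniformly, as a function of }y=Y_0.\tag{B.2}$$
By Hölder's inequality against test functions, $F\in L^q(e^{-e^s|y|}dy)$, so the convolution is well defined. Given the convergence of the kernels, only the tails need to be controlled. By Jensen's inequality and Lemma 2.1(ii),
$$\Big(P_s\big(|F_j|1_{|Y_0|>R}\big)\Big)^{q/2}(y)\le\frac{C\sqrt{\alpha_0}\,\|F_j\|^{q/2}_{L^q(\chi_sm)}}{h_s(X_s(o)+\Theta_s(y))}\sum_{S\not\subset B_R}\ \sup_{u\in S}G(u-\Theta_s(y))\ \sup_{u\in S}e^{|u|/2},$$
where $S$ runs over the unit grid. For bounded $y$, the right-hand side tends to 0 as $R\to\infty$, uniformly in large $j$. This proves (B.2).

**Step 3: expansion.** Let $F_j$ be $x_0$ minus its optimal constant, normalized so that $\|F_j\|_{L^q(\chi_0m)}=1$. After a further extraction, $F_j\rightharpoonup F$ with $\|F\|_{L^q(e^{-|y|}dy)}\le1$. Iterating $\dot x_s=P_sx_s$, and using that constants remain constants, we get
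$$\frac{N_T}{N_0}\le1+\sum_{n\ge1}\int_{0<s_1<\dots<s_n<T}[H_j]_T\,ds_1\cdots ds_n,\qquad H_j=P_{s_n}\cdots P_{s_1}F_j .\tag{B.3}$$
The norm of $H_j$ in $L^q(\chi_{s_n}m)$ is at most $C_0^n$. By Fatou's lemma, we may therefore take the upper limit inside the sum and the integrals.

Fix regular times $s_1<\dots<s_n<T$ and set $\sigma^2=\sum_ie^{-2s_i}$. Applying (B.2) $n$ times shows that $H_j\to H=G_{\sigma^2}*F$ locally uniformly. The sequence $H_j-H(0)$ is bounded in $L^q(\chi_{s_n}m)$. By (B.1), the region $\{|Y_0|\ge R\}$ contributes negligibly to its norm in $L^q(\chi_Tm)$ when $j\to\infty$ and then $R\to\infty$. Hence
$$\limsup_j\,[H_j]_T\le\|H-H(0)\|_{L^q(e^{-e^T|y|}dy)} .$$

**Step 4: the limiting estimate.** Let $q'$ be the conjugate exponent of $q$. By Hölder's inequality and scaling,
$$|\nabla H(y)|\le e^{|y|/q}\,\big\|e^{|\cdot|/q}\nabla G_{\sigma^2}\big\|_{L^{q'}}\le C\,e^{|y|/q}\,\sigma^{-1-k/q}e^{\sigma^2}.$$
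For $T\ge1$, we also have $\int|y|^qe^{|y|-e^T|y|}dy\le C_qe^{-(q+k)T}$. Since $e^T\sigma\ge e^{T-s_1}\ge1$, and $e^u\le1+2u$ on $[0,1]$, it follows that
$$\limsup_j\,[H_j]_T\le C_q(e^T\sigma)^{-1-k/q}e^{\sigma^2}\le C_q\,e^{s_1-T}\prod_{i=1}^n(1+2e^{-2s_i}).$$
We insert this in (B.3), integrate over $s_2,\dots,s_n$ and sum over $n$:
$$\limsup_j\frac{N_T}{N_0}\le1+3C_q\int_0^Te^{s_1-T}\exp\Big(\int_{s_1}^T(1+2e^{-2s})\,ds\Big)ds_1\le1+3eC_qT .$$
The constant depends on neither $T$ nor $M$, which proves the lemma. ∎
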